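# On the Completeness and Body Order of Neural Networks for Euclidean-Invariant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many invariant models of point clouds sum a feature over all $k$-tuples of points and pass the sums to a read-out network. Such a model is universal only if the congruence classes of the $k$-tuples, counted with multiplicity, determine the cloud. Pebody, Radcliffe and Scott proved in 2003 that $k=18$ suffices in the plane. In higher dimensions it has been open whether $k$ can be independent of the number of points. We prove that it can, in every dimension and without any genericity assumption. The proof splits a group element into a radius and a phase, as a complex-valued neuron does with its input. Commuting rotations are recovered from their phases. Non-commuting rotations acquire a positive radius under the other absolute values of a number field, and this lets boundedly many points reduce the symmetry group. As an application, one pooling layer with $2nd+1$ complex-valued neurons of bounded body order supports universal approximation of invariant functions of $n$ points in $\mathbb R^d$.

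## 1. Introduction

The energy of a molecule does not change when its atoms are renumbered, rotated or translated. A standard way to build these three invariances into a model is to describe each small group of atoms by its internal geometry and to sum over all groups. The size of the groups is called the *body order*. Distance histograms, the power spectrum and bispectrum [3], and the atomic cluster expansion [13] are all of this kind.

Such features can lose information. Pozdnyakov et al. [22] found distinct atomic environments with the same power spectrum, and others with the same bispectrum. No read-out can separate these pairs. One may raise the order, but each new order might fail on some larger cloud. The same question is older in combinatorics, where it asks whether every finite subset of $\mathbb R^d$ can be reconstructed from its subsets of bounded size, each given up to rigid motion [1, 21]. Pebody, Radcliffe and Scott [21] answered it for $d=2$. To our knowledge, it has remained open for every $d\ge3$.

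Zhang, Wu and Zhang [24] considered the same three invariances and studied the approximation of invariant functions by complex-valued networks. A complex neuron has a radius and a phase, a rotation moves only the phase, and suitable combinations of neurons are therefore invariant. They applied this idea to radial functions. A similar split into radius and phase appears in our analysis of body order, even for rotations that do not commute; none of their theorems is needed. Our contributions are the following.

- We prove that for every $d$ there is a body order $k(d)$ that determines all finite point clouds in $\mathbb R^d$, whatever their size.
- We prove the analogous statement for free actions of every compact Lie group.
- We show that every finite subset of a compact connected non-abelian Lie group contains a bounded set whose partial symmetries all lie in a proper closed subgroup.
- We obtain a universal invariant network with a single pooling layer of bounded body order.

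Section 2 fixes notation and reviews earlier work. Section 3 states the main theorem and reduces it to compact groups. Section 4 bounds the body order for those groups. Section 5 gives the applications, and Section 6 concludes. The appendices prove the lemmas.

## 2. Preliminaries

### 2.1 Notations and Terminologies

We write $[n]=\{1,\dots,n\}$. The groups $\mathrm O(d)$ and $\mathrm{SO}(d)$ are the orthogonal and rotation groups, and $\mathrm E(d)$ and $\mathrm{SE}(d)$ are obtained by adding the translations. An action is *free* if only the identity has a fixed point.

A *multiset* on a set $M$ is a finitely supported function $f:M\to\{0,1,2,\dots\}$. For $F:M^j\to\mathbb C$, put
$$\langle F,f\rangle=\sum_{x_1,\dots,x_j\in M}F(x_1,\dots,x_j)\,f(x_1)\cdots f(x_j).$$
A group acting on $M$ acts diagonally on $M^j$, and acts on multisets by $(gf)(x)=f(g^{-1}x)$. A *point cloud* is a multiset on $\mathbb R^d\times\Lambda$. Here $\Lambda$ is any set of labels, such as chemical species, on which isometries act trivially.

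### 2.2 Reconstruction and Completeness of Invariant Features

Alon et al. [1] studied reconstruction under group actions and obtained orders that grow logarithmically with the number of points. Radcliffe and Scott [23] showed that order 3 suffices for translations of the line. Grünbaum and Moore [14] used Galois conjugation to show that order 6 suffices for rational data on a finite cyclic group, and Pebody [20] treated all finite abelian groups. The closest work is the planar theorem of [21], which relies on the commutativity of planar rotations.

In higher dimensions, low orders suffice under non-degeneracy assumptions [5, 15]. Complete invariants are also known when several pooling stages alternate with nonlinear maps [11, 19]. Those constructions retain information on how different tuples overlap, which a single sum discards. The metric stability of invariant maps is a separate question, studied in [10].

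## 3. Completeness of Invariant Features

### 3.1 Decks

The information available at body order $k$ is described as follows.

**Definition 1 (Decks).** Let $G$ act on $M$. Two multisets $f,f'$ have the *same $k$-deck* if $\langle F,f\rangle=\langle F,f'\rangle$ for every $j\le k$ and every $G$-invariant $F:M^j\to\mathbb C$.

Equivalently, each orbit of $j$-tuples occurs equally often in $f$ and $f'$, for all $j\le k$. The classical deck lists the subsets of at most $k$ elements up to $G$. It determines these counts, as one sees by sorting tuples according to their repeated entries. Our theorems therefore apply to the classical deck too.

**Example 1: Atomic Environments.** Place an atom at the origin, let $f$ be the cloud of its neighbours, and take $G=\mathrm O(3)$. The $k$-deck is the list of atom-centred correlations of orders up to $k$. Orders 2 and 3 correspond to the power spectrum and the bispectrum.

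**Example 2: Dimension.** Let $d\ge2$. For each $i\in[d]$, put a point with label $i$ at every vertex of $\{\pm1\}^d$ with $x_i=1$. Form $f$ by adding label $0$ at the vertices with $\prod_i x_i=1$, and form $f'$ by adding it at the other vertices. Any $d$ points miss some label. The identity matches the tuples that miss label $0$, and reflection in coordinate $i$ matches those that miss label $i$. So the $d$-decks under $\mathrm E(d)$ agree. An isometry preserving the labels $1,\dots,d$ is the identity, so the clouds are not congruent. The order must therefore grow with $d$.

**Example 3: Real Weights.** Let $k\ge2$ and $n>k^2$. Give each $n$-th root of unity $e^{\mathrm i t}$ the weight $3+\cos t+\cos(kt+\varphi)$. A sum of at most $k$ of the frequencies $0,\pm1,\pm k$ that vanishes modulo $n$ uses $k$ and $-k$ equally often. Hence the $k$-deck under $\mathrm{SO}(2)$ does not depend on $\varphi$. A proof of bounded order must therefore use that multiplicities are integers.

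### 3.2 Bounded Body Order for Point Clouds

**Theorem 1.** For every $d$ there is an integer $k(d)$ with the following property. Let $G$ be one of $\mathrm O(d)$, $\mathrm{SO}(d)$, $\mathrm E(d)$, $\mathrm{SE}(d)$. If two point clouds $f,f'$ have the same $k(d)$-deck under $G$, then $f'=gf$ for some $g\in G$.

The order in Theorem 1 depends neither on the number of points nor on the labels. Symmetric and degenerate clouds are included. We deduce it from a statement about compact groups, proved in Section 4.

**Theorem 2.** For every compact Lie group $G$ there is an integer $k(G)$ with the following property. If $G$ acts freely on a set $M$, and two multisets $f,f'$ on $M$ have the same $k(G)$-deck, then $f'=gf$ for some $g\in G$.

The deduction spends a few points on locating a centre and a few more on making the action free. Shrinking the group by means of a recognisable subconfiguration is a device from [21].

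*Proof of Theorem 1.* The 1-deck gives the total mass, so we may assume that both clouds are nonempty.

First let $G$ be $\mathrm O(d)$ or $\mathrm{SO}(d)$. The $d$-deck gives the dimension $e$ of the linear span. After rotating each cloud, we may assume that both span $\mathbb R^e\subset\mathbb R^d$. If $e=0$, the 1-deck gives $f=f'$. Otherwise put $G'=\mathrm O(e)$ if $e<d$, and $G'=G$ if $e=d$. Tuples that span $\mathbb R^e$ are $G$-equivalent exactly when they are $G'$-equivalent.

Let $M$ be the set of $(e+1)$-tuples of labelled points of $\mathbb R^e$ whose first $e$ positions are linearly independent. The group $G'$ acts freely on $M$. If the decks of $f,f'$ agree to order $(e+1)k(G')$, then the restrictions of $f^{\otimes(e+1)}$ and $f'^{\otimes(e+1)}$ to $M$ have the same $k(G')$-deck. By Theorem 2, we may move $f$ by an element of $G$ so that these restrictions are equal. Fix an independent $e$-tuple in the support of $f$ and vary the last point. This shows that $f$ and $f'$ are proportional. Their masses agree, so $f=f'$.

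Now let $G$ be $\mathrm E(d)$ or $\mathrm{SE}(d)$. Write $R(t)$ and $c(t)$ for the radius and centre of the smallest ball containing a tuple $t$. By Helly's theorem, the radius $R$ of the smallest ball containing $f$ is the maximum of $R(t)$ over its $(d+1)$-tuples. Since that ball is unique, each maximising tuple has the same centre as $f$. The deck determines both $R$ and the number $W>0$ of maximising tuples.

Translate both centres to the origin. For $F$ invariant under the linear part of $G$, the function
$$(t,x_1,\dots,x_j)\mapsto \mathbb I\{R(t)=R\}\,F\big(x_1-c(t),\dots,x_j-c(t)\big)$$
is $G$-invariant. Its sums over the two clouds are $W\langle F,f\rangle$ and $W\langle F,f'\rangle$. Thus $d+1$ extra points reduce this case to the previous one. $\square$

## 4. Complexity

This section proves Theorem 2. We treat tori, then connected non-abelian groups, and finally all compact Lie groups.

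### 4.1 Commutative Rotations

**Lemma 1.** Theorem 2 holds for the torus $\mathrm U(1)^s$, $s\ge0$, with $k=9(s+1)$.

Each Fourier coefficient of a multiset is a pooled complex neuron. Its radius is invariant, and phases cancel in products whose frequencies sum to zero. The task is to show that short products control all the phases. Lemma 1 is a variant of the results of [14, 20, 21] and uses their Galois argument. Appendix A proves the form that we need.

### 4.2 Non-commutative Rotations

For a finite set $S\subset G$ and a nonempty subset $P\subset S$, the set of *partial symmetries* is
$$\operatorname{Sym}(P)=\{g\in G: gP\subset S\}.$$
It contains the identity, lies in the finite set $SS^{-1}$, and shrinks as $P$ grows.

**Theorem 3.** Let $G$ be a compact connected non-abelian Lie group. There are an integer $l$ and finitely many proper closed subgroups of $G$ with the following property. Every nonempty finite $S\subset G$ has a nonempty subset $P$, with $|P|\le l$, such that $\operatorname{Sym}(P)$ lies in a conjugate of one of these subgroups.

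Theorem 3 is the main new step. The idea is to suppose that every small $P$ has partial symmetries in general position, and to measure their radii at all places of a number field. The radii cannot all be small (Lemma 3). An extremal element of $S$ yields a small set whose partial symmetries have radii within a constant factor of the least possible bound (Lemma 4). Repeated doubling of that set produces a larger radius (Lemma 5), which is a contradiction.

**General position.** Choose a simple ideal of the Lie algebra of $G$. The adjoint action on its complexification is an irreducible representation $\pi:G\to\mathrm{SU}(N)$. Put
$$q=N^2,\qquad m=N(q+1)+q,$$
and fix a prime $p\ge3\,(q+1)!\,N^{q+1}$.

Let $B_1,\dots,B_m$ be $N\times N$ matrices. For a $q$-element set $I\subset[m]$, let $D_I$ be the determinant of the matrices $B_i$, $i\in I$, regarded as vectors of length $q$. Define two integer polynomials in matrix entries:
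$$\Delta_1(B_1,\dots,B_m)=\prod_I D_I,\qquad 
\Delta_2(A_0,\dots,A_q,B_0,\dots,B_q)=\det\Big(\operatorname{tr}\big((A_iB_j)^p\big)\Big)_{i,j=0}^{q}.$$

**Lemma 2.** Each $D_I$ and $\Delta_2$ is invariant under simultaneous conjugation. All coefficients of $\Delta_2$ are divisible by $p$. Neither $\Delta_1$ nor $\Delta_2$ vanishes identically on tuples from $\pi(G)$.

Let $\mathcal V$ be the space of functions on $G$ given by complex polynomials in the entries of $\pi(g)$, of degree at most $\max(\deg\Delta_1,\deg\Delta_2)$. It is finite-dimensional and stable under right translation. Call a subset of $G$ *thick* if no nonzero member of $\mathcal V$ vanishes on it.

A thick set contains a tuple with $\Delta_1\circ\pi\ne0$ and a tuple with $\Delta_2\circ\pi\ne0$. Indeed, start from a tuple given by Lemma 2 and replace its entries one at a time. For an integer $k\ge1$, consider the hypothesis
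$$\operatorname{Sym}(P)\text{ is thick for every }P\subset S\text{ with }1\le|P|\le k+1.\tag{$\mathrm H_k$}$$

**Passing to a number field.** Assume $(\mathrm H_k)$, and let $\Gamma$ be the group generated by $S$. Consider the $\mathbb Q$-algebra generated by the entries of $\pi(S)$ and by the inverses of all nonzero values of $\Delta_1,\Delta_2$ on tuples from $\pi(SS^{-1})$. It is finitely generated, so its quotient by a maximal ideal is a number field $K$. We obtain a homomorphism $\rho:\Gamma\to\mathrm{SL}_N(K)$. Each set $\operatorname{Sym}(P)$ in $(\mathrm H_k)$ contains a tuple with $\Delta_1\circ\rho\neq0$ and a tuple with $\Delta_2\circ\rho\ne0$.

For each place $v$ of $K$, let $|\cdot|_v$ extend a standard absolute value of $\mathbb Q$, and put $n_v=[K_v:\mathbb Q_v]/[K:\mathbb Q]$. The weights $n_v$ above any one place of $\mathbb Q$ sum to 1. The product formula [4] states that
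$$\sum_v n_v\log|\alpha|_v=0\qquad(\alpha\in K,\ \alpha\ne0).\tag{1}$$

**Radius and phase.** Let $\overline K_v$ be an algebraic closure of $K_v$. Give $\overline K_v^{\,N}$ the Euclidean norm at infinite places and the maximum norm at finite places. Matrices carry the operator norm. Let $U_v\subset\mathrm{SL}_N(\overline K_v)$ be the subgroup preserving the norm.

Every $g\in\mathrm{SL}_N(\overline K_v)$ has a Cartan decomposition $g=u\operatorname{diag}(\lambda_1,\dots,\lambda_N)u'$ with $u,u'\in U_v$. The factors $u,u'$ play the role of the phase. The logarithmic radius is
$$\ell_v(g)=\Big(\sum_i\log^2|\lambda_i|_v\Big)^{1/2}.$$
Since $\sum_i\log|\lambda_i|_v=0$,
$$0\le\log\|g^{\pm1}\|_v\le\ell_v(g)\le N\log\|g\|_v.\tag{2}$$

The formula $\operatorname{dist}_v(gU_v,g'U_v)=\ell_v(g^{-1}g')$ defines an invariant metric on $X_v=\mathrm{SL}_N(\overline K_v)/U_v$. Any $y,y'\in X_v$ have a midpoint $y''$ such that, for all $x\in X_v$,
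$$\tfrac12\operatorname{dist}_v(x,y)^2+\tfrac12\operatorname{dist}_v(x,y')^2\ \ge\ \operatorname{dist}_v(x,y'')^2+\tfrac14\operatorname{dist}_v(y,y')^2.\tag{3}$$
This is the Bruhat–Tits inequality, which holds in the symmetric space $\mathrm{SL}_N(\mathbb C)/\mathrm{SU}(N)$ and in Euclidean buildings [9, Part II]. At a finite place, any finitely many points of $X_v$ are vertices of the building of $\mathrm{SL}_N$ over one finite extension of $K_v$. Midpoints stay in $X_v$ because $\overline K_v$ contains the square roots of the $\lambda_i$.

A *centre* is a family $c=(c_v)$ with $c_v\in X_v$, and with $c_v=U_v$ for all but finitely many $v$. Put
$$\operatorname{dist}(c,c')=\sum_vn_v\operatorname{dist}_v(c_v,c'_v).$$
The group $\Gamma$ acts isometrically on centres through $\rho$. Finally, define
$$r=\min_{P\subset S,\ 1\le|P|\le k}\ \ \inf_c\ \max_{g\in\operatorname{Sym}(P)}\operatorname{dist}(c,gc).\tag{4}$$

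The next three lemmas assume $(\mathrm H_k)$.

**Lemma 3.** We have $r\ge 1/(2p(q+1))$.

**Lemma 4.** There are a centre $c$ and a nonempty set $Q\subset S$, with $|Q|\le m$, such that $\operatorname{dist}(c,ac)\le Cr$ for every $a\in\operatorname{Sym}(Q)$. The constant $C$ depends only on $N$ and $p$, and in particular not on $k$.

**Lemma 5.** Suppose $k\ge2^Lm$ for an integer $L\ge1$. For every centre $c$ and every nonempty $Q\subset S$ with $|Q|\le m$, some $a\in\operatorname{Sym}(Q)$ satisfies $\operatorname{dist}(c,ac)\ge\sqrt L\,r/8$.

Lemma 3 is a form of Breuillard's height gap theorem [8]. We prove it directly, using a congruence argument that goes back to Dobrowolski [12]. The use of an extremal element in Lemma 4 is in the spirit of Bowditch's diffuse groups [6]. Lemma 5 uses a martingale lower bound on displacement, as in [17]. Appendix B gives full proofs of Lemmas 2–5.

*Proof of Theorem 3.* Fix an integer $L>64C^2$ and put $k=2^Lm$. Under $(\mathrm H_k)$, Lemmas 3–5 give $r>0$ and $\sqrt L\,r/8\le Cr$, which is impossible. Hence some $P$ with $1\le|P|\le k+1$ has
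$$\mathcal I(P):=\{\phi\in\mathcal V:\phi=0\text{ on }\operatorname{Sym}(P)\}\ne\{0\}.$$

If $\mathcal I(P\cup gP)\ne\mathcal I(P)$ for some $g\in\operatorname{Sym}(P)$, replace $P$ by $P\cup gP\subset S$. This increases $\dim\mathcal I(P)$, so the process stops with
$$|P|\le l:=2^{\dim\mathcal V}(k+1).$$

For the final $P$, take $g\in\operatorname{Sym}(P)$ and $\phi\in\mathcal I(P)$. If $x\in\operatorname{Sym}(P\cup gP)$, then $xg\in\operatorname{Sym}(P)$. Thus the function $x\mapsto\phi(xg)$ lies in $\mathcal I(P\cup gP)=\mathcal I(P)$. It follows that $\operatorname{Sym}(P)$ lies in the stabiliser $H$ of $\mathcal I(P)$ under right translation.

Every member of $\mathcal I(P)$ vanishes at the identity, and hence on $H$. As $\mathcal I(P)\ne\{0\}$, the closed subgroup $H$ is proper. It is also an isotropy group for the action of $G$ on a Grassmannian of $\mathcal V$. A smooth action of a compact Lie group on a compact manifold has finitely many conjugacy classes of isotropy groups [7, Chapter IV]. The proper ones give the required list. $\square$

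### 4.3 General Compact Groups

**Lemma 6.** Let $H$ have finite index in $G$. If Theorem 2 holds for $H$, then it holds for $G$ with $k(G)=[G:H]\,k(H)$.

This is the standard norm argument for separating invariants; compare [16]. Appendix C gives the details.

*Proof of Theorem 2.* We use induction on $\dim G$. By Lemma 6 we may assume that $G$ is connected. By Lemma 1, which also covers the trivial group, we may assume that $G$ is non-abelian. The subgroups in Theorem 3 then have smaller dimension. Let $k'$ be an order that works for all of them, and hence for their conjugates. We show that $k(G)=2l+k'$ works.

We may assume $f\ne0$. Choose $x_0$ in its support and put $S=\{s\in G:f(sx_0)>0\}$. This set is finite because the action is free. Take $P$ and $H\supset\operatorname{Sym}(P)$ from Theorem 3. Let $t$ be the tuple $(sx_0)_{s\in P}$, and put
$$w(g)=\prod_{s\in P}f(gsx_0),\qquad w'(g)=\prod_{s\in P}f'(gsx_0).$$
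The function $w$ is supported in $H$. Counting the copies of $t$ gives $\sum_gw(g)=\sum_gw'(g)=:W>0$. After translating $f'$, we may assume $w'(1)>0$.

Suppose $w'(g)>0$. Then the tuple $(t,gt)$ occurs in $f'$, so some translate $(ut,ugt)$ occurs in $f$. Both $u$ and $ug$ lie in $H$, and therefore $g\in H$. So $w'$ is also supported in $H$.

Let $F:M^j\to\mathbb C$ be $H$-invariant, with $j\le k'$. Define $\widetilde F(gt,x)=F(g^{-1}x)$ on $Gt\times M^j$, and let $\widetilde F$ vanish elsewhere. It is well defined by freeness, and it is $G$-invariant. Consequently,
$$W\langle F,f\rangle=\langle\widetilde F,f\rangle=\langle\widetilde F,f'\rangle=W\langle F,f'\rangle.$$
Thus $f,f'$ have the same $k'$-deck under $H$, and the induction hypothesis applies. $\square$

## 5. Applications

Theorem 1 with $G=\mathrm O(3)$ answers the question raised by the counterexamples of [22]. The atom-centred correlations up to one fixed order determine every atomic environment, for any number of neighbours and any number of species.

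We next turn completeness into a network. Let $k=k(d)$. For $x\in(\mathbb R^d)^n$ and $J\in[n]^k$, let $T_J(x)$ be the $k\times k$ matrix of squared distances between the points indexed by $J$. A weight matrix $w\in\mathbb R^{k\times k}$ defines the pooled complex-valued neuron
$$\varphi_w(x)=\sum_{J\in[n]^k}\exp\big(\mathrm i\operatorname{tr}(w^\top T_J(x))\big).$$

**Theorem 4.** For every $n$ and almost every $(w_1,\dots,w_{2nd+1})$, the layer $\Phi=(\varphi_{w_1},\dots,\varphi_{w_{2nd+1}})$ has the following properties.

1. $\Phi(x)=\Phi(y)$ if and only if $x$ and $y$ differ by a permutation and an isometry.
2. Every continuous function invariant under permutations and isometries can be approximated, uniformly on any compact set, by functions $\mathcal N(\operatorname{Re}\Phi,\operatorname{Im}\Phi)$, where $\mathcal N$ is a one-hidden-layer ReLU network.

The pooling layer in Theorem 4 is independent of the target. Its width is linear in $n$, and its body order does not depend on $n$.

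*Proof.* We use the following case of the finite witness theorem [2]. If $F:\mathbb R^a\times\mathbb R^b\to\mathbb R$ is real-analytic, then for almost every $(w_1,\dots,w_{a+1})$, every $z$ with $F(z,w_j)=0$ for all $j$ satisfies $F(z,\cdot)\equiv0$.

Apply it to $F((x,y),w)=|\varphi_w(x)-\varphi_w(y)|^2$, with $a=2nd$. If $\Phi(x)=\Phi(y)$, then the multisets $\{T_J(x)\}$ and $\{T_J(y)\}$ have the same Fourier transform, so they are equal. A distance matrix determines a tuple up to isometry, and counts of shorter tuples follow by summation. Hence $x$ and $y$ have the same $k$-deck, and Theorem 1 applies. The converse in the first claim holds by construction.

On a compact set, an invariant target is therefore constant on the fibres of $\Phi$. It factors through a continuous function on the compact image of $\Phi$. One-hidden-layer ReLU networks are uniformly dense in the continuous functions on compact subsets of Euclidean space [18], which gives the second claim. $\square$

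## 6. Conclusions, Discussions, and Prospects

We have shown that finite point clouds in any fixed dimension can be reconstructed from their subsets of bounded size. A single pooling stage of bounded body order therefore suffices for universal approximation.

Arithmetic enters the proof twice. Integrality of the multiplicities ties together the phases of commuting rotations, and Example 3 shows that it cannot be dropped. The product formula controls the radii of non-commuting rotations.

The orders produced by the proof are enormous, and we make no claim that they are practical. Determining the least order in dimension three remains open. It would also be useful to know how stable the reconstruction is, and how large the read-out in Theorem 4 must be.

## Appendix

### A. Full Proof of Lemma 1

Let $T=\mathrm U(1)^s$ and $k=9(s+1)$, and assume $f\ne0$. Finitely many orbits meet the supports of $f,f'$. Identify each of them with $T$, so that $f=(f_i)_i$ and $f'=(f'_i)_i$ are finite lists of multisets on $T$.

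Let $E\subset T$ be the union of their supports. It generates a group $\Gamma\cong\mathbb Z^t\times A$, where $A$ is a finite subgroup of $T$ and so has at most $s$ generators. Choose a homomorphism
$$\psi:\Gamma\to B=(\mathbb Z/u\mathbb Z)\times A$$
that is injective on the finite set $EE^{-1}E$. A suitable integer linear form on $\mathbb Z^t$, reduced modulo a large $u$, provides one.

**Phases.** Write the dual group $\widehat B$ additively. It has at most $s+1$ generators. For $\chi\in\widehat B$, put $z_i(\chi)=\sum_xf_i(x)\chi(\psi(x))$, and define $z'_i$ likewise.

If $\chi_1+\dots+\chi_j=0$, then $\prod_a\chi_a(\psi(x_a))$ is a $\Gamma$-invariant function on $\Gamma^j$. It extends to a $T$-invariant function, because tuples in $\Gamma^j$ that differ by an element of $T$ differ by an element of $\Gamma$. For $j\le k$ and any indices $i_a$, equality of the decks gives
$$\prod_{a=1}^jz_{i_a}(\chi_a)=\prod_{a=1}^jz'_{i_a}(\chi_a).\tag{5}$$

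For $j=2$, this says $z(\chi)z(\chi)^*=z'(\chi)z'(\chi)^*$. Thus the vectors $z$ and $z'$ have a common support $\Omega=-\Omega$, on which $z'(\chi)=\theta(\chi)z(\chi)$ with $|\theta(\chi)|=1$. By (5), we have $\prod_a\theta(\chi_a)=1$ for every zero sum of at most $k$ elements of $\Omega$. In particular, $\theta(-\chi)=\theta(\chi)^{-1}$.

Let $\Omega_h$ be the set of sums of at most $h$ elements of $\Omega$. Multiplying phases extends $\theta$ unambiguously to $\Omega_{k/3}$. The extension satisfies $\theta(\alpha+\beta)=\theta(\alpha)\theta(\beta)$ whenever all three arguments lie in $\Omega_{k/3}$. It is therefore a character on every subgroup contained in $\Omega_{k/3}$.

**Integrality.** If $a$ is coprime to the order of $\chi$, then $z_i(a\chi)$ is a Galois conjugate of $z_i(\chi)$. So for $\chi\in\Omega$, all generators of $\langle\chi\rangle$ lie in $\Omega$.

By the Chinese remainder theorem, a residue is a sum of two units unless the modulus is even and the residue is odd. In that case it is a sum of three. Hence $\langle\chi\rangle\subset\Omega_3$.

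**Gluing.** Let $Z=\langle\Omega\rangle$. For a prime $\nu$, its $\nu$-primary part $Z_\nu$ is generated by the primary components $\chi_\nu\in\langle\chi\rangle$, $\chi\in\Omega$. The vector space $Z_\nu/\nu Z_\nu$ has dimension at most $s+1$. So at most $s+1$ of these components generate $Z_\nu$, and $Z_\nu\subset\Omega_{3(s+1)}=\Omega_{k/3}$.

Thus $\theta$ is a character on each $Z_\nu$. These characters combine into a character $\theta^*$ of $Z=\bigoplus_\nu Z_\nu$. For $\chi\in\Omega$, the map $\theta$ is also a character on $\langle\chi\rangle$, so
$$\theta(\chi)=\prod_\nu\theta(\chi_\nu)=\theta^*(\chi).$$

Extend $\theta^*$ to $\widehat B$. It is evaluation at some $b\in B$. By Fourier inversion, the push-forward $\psi_*f'_i$ is the translate of $\psi_*f_i$ by $b$, for every $i$. In particular, $b=\psi(g)$ for some $g\in EE^{-1}$. The multisets $f'_i$ and $gf_i$ are supported in $EE^{-1}E$ and have the same push-forward. Hence $f'=gf$. $\square$

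### B. Full Proofs of the Lemmas for Theorem 3

#### B.1. Proof of Lemma 2

Conjugation preserves traces and has determinant 1 on the space of matrices. This proves the invariance.

As polynomials in the entries of a matrix $Y$, we have $\operatorname{tr}(Y^p)\equiv(\operatorname{tr}Y)^p\pmod p$. Therefore
$$\Delta_2\equiv\Big(\det\big(\operatorname{tr}(A_iB_j)\big)_{i,j=0}^q\Big)^p\pmod p.$$
The determinant on the right is zero, because $q+1$ matrices of size $N\times N$ are linearly dependent.

By Burnside's theorem, the irreducible group $\pi(G)$ spans all $N\times N$ matrices. So each $D_I$ gives a nonzero real-analytic function on the connected manifold $G^m$. Their product is nonzero.

For $\Delta_2$, choose a homomorphism $\iota:\mathrm{SU}(2)\to G$ from a root of the chosen simple ideal. Then $\pi\circ\iota$ is nontrivial, so its largest weight is at least 1. The class function $\eta(g)=\operatorname{tr}\big(\pi(\iota(g))^p\big)$ is a finite combination of irreducible characters, with largest weight at least $p$. It therefore involves a character of dimension at least $p+1$. Its translates span a space of dimension at least $(p+1)^2>q$. Thus the kernel $\eta(ab)$ has rank greater than $q$, and one of its minors of order $q+1$ is nonzero. $\square$

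#### B.2. Proof of Lemma 3

Given a centre $c$, write $c_v=z_vU_v$, with $z_v=1$ for almost all $v$. For $g\in\Gamma$, put $g^v=z_v^{-1}\rho(g)z_v$. Then
$$\ell_v(g^v)=\operatorname{dist}_v(c_v,gc_v).\tag{6}$$

Fix $P$ as in (4). Choose $g_1,\dots,g_{2q+2}\in\operatorname{Sym}(P)$ at which $\Delta_2\circ\rho$ takes a nonzero value $\alpha\in K$. By conjugation invariance, $\alpha$ is also the value of $\Delta_2$ at the matrices $g_i^v$.

The polynomial $\Delta_2$ is homogeneous of degree $p$ in each matrix. At finite places, Lemma 2 and the ultrametric inequality give
$$|\alpha|_v\le|p|_v\prod_i\|g_i^v\|_v^p.$$
At infinite places, expand the determinant and use $|\operatorname{tr}Y|\le N\|Y\|$ to get
$$|\alpha|_v\le(q+1)!\,N^{q+1}\prod_i\|g_i^v\|_v^p.$$
Take logarithms and use (1), (2) and (6). By the choice of $p$,
$$1\le\log\frac{p}{(q+1)!\,N^{q+1}}\le p\sum_{i=1}^{2q+2}\operatorname{dist}(c,g_ic).$$
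Some $g_i$ thus moves $c$ by at least $1/(2p(q+1))$. $\square$

#### B.3. Proof of Lemma 4

Let $P_0$ attain the minimum in (4). Since $r>0$, there is a centre $c$ with $\operatorname{dist}(c,gc)\le2r$ for all $g\in\operatorname{Sym}(P_0)$. Define $z_v$ and $g^v$ as in B.2. Let $e_1$ be the first coordinate vector, and choose $x\in S$ maximising the height
$$h(x)=\sum_vn_v\log\|z_v^{-1}\rho(x)e_1\|_v.$$
Only finitely many terms of this sum are nonzero.

By $(\mathrm H_k)$, there are $b_1,\dots,b_m\in\operatorname{Sym}(P_0\cup\{x\})$ for which all the determinants $D_I\in K$ of the matrices $\rho(b_i)$ are nonzero. Put $Q=\{b_1x,\dots,b_mx\}\subset S$.

Let $a\in\operatorname{Sym}(Q)$. Fix a place $v$ and abbreviate
$$A=a^v,\quad B_i=b_i^v,\quad\xi=z_v^{-1}\rho(x)e_1,\quad\delta_v=\ell_v(A),\quad\beta_v=\sum_i\ell_v(B_i).$$
Let $\kappa_v=q\cdot q!$ at infinite places and $\kappa_v=1$ at finite places. Put
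$$\tau_{I,v}=\log\frac{\kappa_ve^{\beta_v}}{|D_I|_v},\qquad\tau_v=\sum_I\tau_{I,v}.$$
By Lemma 2, $D_I$ is also the determinant of the matrices $B_i$, $i\in I$. Expanding it and using (2) shows that $\tau_{I,v}\ge0$. The choice of $c$ and the product formula give
$$\sum_vn_v\beta_v\le2mr,\qquad\sum_vn_v\tau_v\le\binom mq\big(\log(q\cdot q!)+2mr\big).\tag{7}$$

There is a matrix $Y$ with $\|Y\|_v\le1$ and $\|AY\xi\|_v=\|A\|_v\|\xi\|_v$. At an infinite place, take a unitary matrix sending $\xi$ to a top singular direction of $A$. At a finite place, take the matrix unit that moves a largest coordinate of $\xi$ to the index of a largest column of $A$.

For each $I$, expand $Y$ in the basis $(B_i)_{i\in I}$. By Cramer's rule, its coefficients have absolute value at most $e^{\beta_v}/|D_I|_v$ at finite places, and at most $q!$ times this at infinite places. Consequently,
$$\|A\|_v\|\xi\|_v\le e^{\tau_{I,v}}\max_{i\in I}\|AB_i\xi\|_v.$$
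This holds for every set $I$ of $q$ indices. By (2), at least $m-q$ indices $i$ therefore satisfy
$$\log\frac{\|AB_i\xi\|_v}{\|\xi\|_v}\ge\frac{\delta_v}N-\tau_v.$$
For every index, the bounds on $A^{-1}$ and $B_i^{-1}$ in (2) show that the same quantity is at least $-\delta_v-\beta_v$. Since $(m-q)/N-q=1$, we obtain
$$\sum_{i=1}^m\log\frac{\|AB_i\xi\|_v}{\|\xi\|_v}\ge\delta_v-m(\tau_v+\beta_v).$$

Multiply by $n_v$ and sum over the places. The left side becomes $\sum_i\big(h(ab_ix)-h(x)\big)$. This is at most zero, because each $ab_ix$ lies in $S$. Hence
$$\operatorname{dist}(c,ac)\le m\sum_vn_v(\tau_v+\beta_v).$$
By (7), the right side is at most $C'(1+r)$, where $C'$ depends only on $N$. By Lemma 3, it is at most $Cr$ with $C=C'\big(1+2p(q+1)\big)$. $\square$

#### B.4. Proof of Lemma 5

Set $Q_0=Q$ and $c^0=c$. For $j=1,\dots,L$, use (4) to choose $a_j\in\operatorname{Sym}(Q_{j-1})$ with
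$$\operatorname{dist}(c^{j-1},a_jc^{j-1})\ge r.$$
Put $Q_j=Q_{j-1}\cup a_jQ_{j-1}\subset S$. Let $c^j$ be the midpoint of $c^{j-1}$ and $a_jc^{j-1}$, taken place by place. These choices are possible because $|Q_j|\le2^jm\le k$.

Take independent uniform bits $\epsilon_1,\dots,\epsilon_L$, and put $a=a_L^{\epsilon_L}\cdots a_1^{\epsilon_1}$. Then $aQ\subset Q_L\subset S$, so $a\in\operatorname{Sym}(Q)$ for every outcome.

Fix a place $v$ and write
$$s_j=\tfrac12\operatorname{dist}_v(c_v^{j-1},a_jc_v^{j-1}),\qquad\sigma^2=\sum_{j=1}^Ls_j^2.$$
We claim that
$$\mathbb E\operatorname{dist}_v(c_v,ac_v)\ge\sigma/4.\tag{8}$$

Reveal the bits in the order $\epsilon_L,\dots,\epsilon_1$. Define
$$y_t=a_L^{\epsilon_L}\cdots a_{L-t+1}^{\epsilon_{L-t+1}}\,c_v^{L-t},\qquad R_t=\operatorname{dist}_v(c_v,y_t),$$
so that $y_0=c_v^L$ and $y_L=ac_v$. Given the first $t$ bits, $y_{t+1}$ is uniform on two points with midpoint $y_t$. Each of them is at distance $s_{L-t}$ from $y_t$. Writing $\mathbb E_t$ for the conditional expectation, we get from (3)
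$$|R_{t+1}-R_t|\le s_{L-t},\qquad\mathbb E_tR_{t+1}^2\ge R_t^2+s_{L-t}^2.$$
The conditional variance of $R_{t+1}$ is at most $s_{L-t}^2$. It follows that $\mathbb E_tR_{t+1}\ge R_t$, so $(R_t)$ is a submartingale.

If $R_0\ge\sigma/2$, then (8) follows at once. Otherwise let $t^*$ be the first time that $R_t\ge\sigma/2$, with $t^*=L$ if there is none. Then $R_{t^*}\le3\sigma/2$ and $\mathbb ER_L\ge\mathbb ER_{t^*}$. There are two cases.

- If $R_{t^*}\ge\sigma/2$ with probability at least $1/2$, then $\mathbb ER_{t^*}\ge\sigma/4$.
- Otherwise $t^*=L$ with probability at least $1/2$. Optional stopping gives $\mathbb ER_{t^*}^2\ge\mathbb E\sum_{t<t^*}s_{L-t}^2\ge\sigma^2/2$. Hence $\mathbb ER_{t^*}\ge\sigma/3$.

This proves (8). By the Cauchy–Schwarz inequality, $\sigma\ge L^{-1/2}\sum_js_j$. Summing (8) over the places with weights $n_v$ yields
$$\mathbb E\operatorname{dist}(c,ac)\ge\frac1{8\sqrt L}\sum_{j=1}^L\operatorname{dist}(c^{j-1},a_jc^{j-1})\ge\frac{\sqrt L\,r}8.$$
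Some outcome is at least as large as the expectation. $\square$

### C. Full Proof of Lemma 6

On the space of finitely supported real functions on $M$, consider polynomials
$$\Psi(f)=\Psi(0)+\sum_{j=1}^k\langle F_j,f\rangle,$$
with each $F_j$ symmetric in its arguments. The functions $F_j$ are determined by $\Psi$, so $\Psi$ is invariant exactly when they all are. Thus two multisets have the same $k$-deck exactly when all invariant polynomials of degree at most $k$ agree on them.

Write $G$ as the disjoint union of cosets $Hg_1,\dots,Hg_s$, with $g_1=1$. Suppose $f'\notin Gf$. For each $i$, some $H$-invariant polynomial of degree at most $k(H)$ vanishes at $f$ but not at $g_if'$. A generic linear combination $\Psi$ of these polynomials vanishes at $f$ and at none of the $g_if'$.

The product $u\mapsto\prod_i\Psi(g_iu)$ is $G$-invariant and has degree at most $s\,k(H)$. It vanishes at $f$ but not at $f'$. So the decks of that order differ. $\square$
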